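\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Rank Failure in the Affine Fundamental Lemma:\\ Sharp Probabilities under Exchangeable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fundamental lemma guarantees a full-rank data matrix when a noise-free controllable affine system receives a persistently exciting input. We determine how much of this guarantee survives when the input is fixed in advance and the process noise is i.i.d., or only exchangeable, with an arbitrary law. For $n$ states, $m$ inputs, $k$ noise channels, horizon $L$ and $d$ samples, the probability that some controllable system yields deficient data is at most $\min\{1,30km(n+L)/d\}$. This is optimal up to an absolute constant, and the rate $1/d$ is attained even by one fixed system. For fixed dimensions and $d\to\infty$, we find the exact leading constant of the worst case for both noise classes. With probability $1-O(1/d)$, half of the noise-free lower bound on the Gram matrix also survives, however large the noise is.
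\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{illems'} fundamental lemma \cite{Willems} turns a condition on the input into a rank condition on the data, valid for every controllable linear system. For affine systems, the data matrix carries an additional row of ones \cite{BerberichAffine}. Martinelli, Gargiani, Draskovic and Lygeros \cite{Source} prove that this matrix has full row rank when the input is persistently exciting of order $n+L+1$, and a weaker excitation condition is given in \cite{Padoan}. The rank condition is used in \cite{Source} to synthesize Bellman inequalities for a \emph{stochastic} system, whose noise may have nonzero mean and singular covariance. However, it is derived there only for noise-free trajectories.

A disturbance can cancel the effect of an exciting input, as an example in \cite{Wang} shows. Guarantees for offline experiments therefore add hypotheses. One may treat the disturbance as a further input and assume that it is exciting too \cite[\S4.1]{Bisoffi}, which holds almost surely for Gaussian inputs and noise \cite{Zeng}. Finite-sample bounds are available for white inputs and light-tailed noise \cite{Tsiamis}. For bounded noise, the quantitative lemmas \cite{Coulson,BerberichQuant} lead to conditions under which the input dominates the disturbance \cite[Lemma~20]{ShakouriNoise}. We are not aware of a guarantee that covers all exciting inputs and all noise laws.

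The affine lemma suggests that one should exist. An offset is an i.i.d.\ noise with a one-point law, and the row of ones absorbs it whatever its size. A very random noise, in turn, is unlikely to imitate a given input. We show that the worst case lies between these extremes, at a noise that is constant except for a few outliers. For inputs fixed in advance and exchangeable noise, we obtain the following results.

$\bullet$ In Section~\ref{sec:finite}, we show that the worst-case probability that some controllable system violates the rank condition is $\min\{1,km(n+L)/d\}$, up to absolute constants. The proof rests on a reformulation given in Section~\ref{sec:setting}.

$\bullet$ In Section~\ref{sec:exact}, we compute the exact leading term as $d\to\infty$ for fixed dimensions. We also show that repeating an exciting segment $s$ times improves the rate to $O(d^{-s})$.

$\bullet$ In Section~\ref{sec:gram}, we bound the Gram matrix of the data from below without moment or signal-to-noise assumptions.

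The upper bounds apply to each fixed system. For a fixed system, we prove sharpness of the rate $1/d$ but not of the dependence on the dimensions. Anti-concentration of a single linear form under random permutations is studied in \cite{Soze}. Here the forms range over all filters of the noise, chosen after the noise is seen.

\smallskip\noindent\textbf{Notation.}
Intervals $[a,b]$ consist of integers. For a sequence $S$, we write $S_{a:b}=[S_a\ \cdots\ S_b]$, and $\Hk_j(S)$ is the Hankel matrix with columns $\vect S_{t:t+j-1}$. The sequence is persistently exciting of order $j$ if $\Hk_j(S)$ has full row rank. The forward shift is $\sigma$, the $e_i$ are unit vectors, and $\delta_t$ is the unit impulse at time $t$. An index is a \emph{pivot} of a sequence of vectors if its vector is not in the span of the preceding ones. Constants in $O(\cdot)$ and $o(\cdot)$ depend only on $n,m,k,L$, and on $s$ where it appears.

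\section{The Rank Condition for Stochastic Affine Systems}\label{sec:setting}

We first define the failure event and then express it in terms of the input and the noise alone.

\subsection{Noisy Trajectories}

Consider a trajectory of
\begin{equation}\label{sys}
X_{t+1}=AX_t+BU_t+c+E\psi_t,
\end{equation}
with $X_t\in\R^n$, $U_t\in\R^m$ and $\psi_t\in\R^k$. The model in \cite{Source} has $k=n$ and $E=I$. The input $U=U_{1:d}$ is deterministic, and we assume $d\ge(m+1)(n+L+1)-1$, the least length that allows excitation of order $n+L+1$. The rank condition asks that
\[
M=\begin{bmatrix}\Hk_1(X_{1:d-L+1})\\ \Hk_L(U)\\ \bm 1^\top\end{bmatrix}
\]
have full row rank. Throughout,
\[
K=m(n+L),\qquad N=d-L,\qquad T=N-n+1 .
\]
Only $\Psi=[\psi_1\ \cdots\ \psi_N]$ affects $M$. The noise is \emph{exchangeable} if permuting these columns preserves their joint law. Let $y_t\in\R^K$ and $\omega_t\in\R^{kn}$, $t\in[1,T]$, be the columns of $H=\Hk_{n+L}(U)$ and $\Hk_n(\Psi)$.

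\begin{definition}[Exciting input]
The input is exciting if the row space $\V$ of $\begin{bsmallmatrix}H\\ \bm 1^\top\end{bsmallmatrix}$ has dimension $K+1$.
\end{definition}

Persistency of excitation of order $n+L+1$ implies this property \cite[Proposition~5]{Source}; see also \cite{Padoan}.

\begin{definition}[Failure]
$\F$ is the event that $M$ is rank deficient for some controllable $(A,B)$ and some $E$, $c$, $X_1$. The supremum of $\Pb(\F)$ over exciting inputs and exchangeable noise is $p(d)$. The supremum over exciting inputs and i.i.d.\ noise is $p_{\rm iid}(d)$.
\end{definition}

Outside $\F$, the rank condition holds for all controllable systems at once, as it does without noise.

\subsection{Eliminating the System}

A \emph{relation} is a triple $(g,h,\beta)$, with row vectors $g$ and $h=[h_0\ \cdots\ h_{n-1}]$, $h_j\in\R^{1\times k}$, and a scalar $\beta$, such that
\begin{equation}\label{rel}
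gy_t+h\omega_t+\beta=0
\end{equation}
for all $t\in[1,T]$. We identify block row vectors with polynomials, as in $h(z)=\sum_j h_jz^j$. Part (i) below is the filtering identity of \cite{Green,BerberichQuant}, and part (ii) is a noisy counterpart of the converse in \cite{ShakouriUniv}.

\begin{prop}\label{prop:rel}
(i) Let $\chi(z)=\det(zI-A)$ and $r=[\nu\ \eta\ \epsilon]M$. There is a constant $\beta$ such that
\begin{equation}\label{filter}
(\chi(\sigma)r)_t=gy_t+h\omega_t+\beta,\qquad t\in[1,T],
\end{equation}
where
\begin{align*}
g(z)&=\nu\adj(zI-A)B+\chi(z)\eta(z),\\
h(z)&=\nu\adj(zI-A)E.
\end{align*}
If $(A,B)$ is controllable, the matrix $G$ defined by $g=[\nu\ \eta]G$ has full row rank.

(ii) $\F$ occurs if and only if there is a relation with $g\ne0$.
\end{prop}

\begin{proof}
(i) Apply $\nu\adj(\sigma I-A)$ to $(\sigma I-A)X=BU+c+E\psi$ to get \eqref{filter}. If $g=0$, the polynomial and strictly proper parts of $g/\chi$ vanish. Hence $\eta=0$ and $\nu(zI-A)^{-1}B=0$, and controllability gives $\nu=0$.

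(ii) A nonzero left kernel vector of $M$ has $[\nu\ \eta]\neq0$, so (i) gives a relation with $g\ne0$.

Conversely, take such a relation and a real $\lambda$ with $g(\lambda)\ne0$. Put $\chi=(z-\lambda)^n$ and write $g=\chi\eta+\tilde g$, with $\deg\tilde g<n$ and $\deg\eta<L$. Let $(\nu,A)$ be the observable companion pair of $\chi$, for which $\nu\adj(zI-A)=[1\ z\ \cdots\ z^{n-1}]$. Let the rows of $B$ and $E$ be the coefficients of $\tilde g$ and $h$, and set $c=\beta e_1$, $\epsilon=0$. Up to scale, the only left eigenvector of $A$ is $[1\ \lambda\ \cdots\ \lambda^{n-1}]$. Its product with $B$ is $g(\lambda)\ne0$, so $(A,B)$ is controllable. By observability, some $X_1$ gives $r_1=\dots=r_n=0$. Since \eqref{filter} now reads $\chi(\sigma)r=0$, we get $r=0$.
\end{proof}

\section{A Distribution-Free Fundamental Lemma}\label{sec:finite}

For an exciting input, let $\mathcal P\subseteq[1,T]$ be the set of pivots of the vectors $(y_t,1)$. The corresponding vectors form a basis of $\R^{K+1}$. The Hankel structure forces these pivots to come in clusters. To see this, pad the input with $n-1$ zeros and define
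\begin{equation}\label{padded}
H'=\begin{bmatrix}\Hk_{2n+L-1}([U\ 0])\\ \bm 1^\top\end{bmatrix}.
\end{equation}
This matrix has $T$ columns and $K'=K+m(n-1)+1\le2K$ rows.

\begin{lemma}\label{lem:cover}
$\mathcal P$ is covered by $b\le3K/n$ intervals $J_1,\dots,J_b\subseteq[1,T]$ of length $n$.
\end{lemma}

\begin{proof}
Choose $a_1<\dots<a_b$ in $\mathcal P$ greedily, so that $a_{i+1}\ge a_i+n$ and the intervals $[a_i,a_i+n-1]$ cover $\mathcal P$. If the last interval exceeds $T$, move it to the left; note that $T>K>n$.

If column $t$ of $H'$ is a combination of earlier columns, selecting rows shows that $[t,t+n-1]$ misses $\mathcal P$. Hence the disjoint intervals $[a_i-n+1,a_i]$, $i\ge2$, consist of pivots of $H'$. This gives $(b-1)n\le2K$.
\end{proof}

\begin{thm}[Rank condition under arbitrary noise]\label{thm:finite}
For all $n,m,k,L\ge1$,
\[
0.3\min\Big\{1,\frac{kK}{d}\Big\}\le p_{\rm iid}(d)\le p(d)\le\frac{30kK}{d}.
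\]
The lower bound is obtained with an input that is persistently exciting of order $n+L+1$.
\end{thm}

\begin{proof}
For the upper bound we may assume $d\ge30K$. The plan is to hide the noise near $\mathcal P$ and to show that every noise filter that fits the other data is, with high probability, constant on the hidden part.

\emph{Step 1: a time that is rarely a pivot.}
Let $S=\bigcup_i(J_i+[0,n-1])$. Call $t\in[1,T-2n+2]$ \emph{free} if $[t,t+3n-3]$ misses $S$. For free $t$, let
\[
z_t=(\vect U_{t:t+3n+L-3},\ 1,\ \vect\Psi_{t:t+3n-3}).
\]
There are at least $d-3K-b(5n-4)\ge d-18K$ free times. The sequence formed by the first two blocks of $z_t$ is deterministic and has at most $3K$ pivots, all of which are pivots of $(z_t)$. The last block adds at most $3kn$ to the rank, so $(z_t)$ has at most $3kn$ other pivots. By averaging, there is a deterministic free time $t$ with
\begin{equation}\label{rare}
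\Pb(t\text{ is a pivot of }z)\le\frac{3kn}{d-21K}.
\end{equation}

\emph{Step 2: prediction.}
Call $s$ \emph{clean} if $[s,s+n-1]$ misses $S$. Let $\mathcal R$ be the space of triples satisfying \eqref{rel} at all clean times $s<t$. It is determined by the $\sigma$-field $\mathcal G$ generated by the $\psi_s$ with $s\le t+n-2$ and $s\notin S$. So is the orthogonal projector $\Pi$ onto $\{h^\top:(g,h,\beta)\in\mathcal R\}$.

Suppose $t$ is not a pivot. For $j\in[0,2n-2]$, the vector $(y_{t+j},\omega_{t+j},1)$ is then a combination of the vectors $(y_{s+j},\omega_{s+j},1)$ with $s<t$ free, and these times $s+j$ are clean. By induction on $j$, every triple in $\mathcal R$ satisfies \eqref{rel} at time $t+j$. In particular, for $J_0=[t+n-1,t+2n-2]$, the tuple $(\Pi\omega_s)_{s\in J_0}$ takes a value $(a_s)_{s\in J_0}$ determined by $\mathcal G$.

\emph{Step 3: exchange.}
Let $q=\Pb(t\text{ is a pivot}\mid\mathcal G)$, and suppose $q<1/2$. Given $\mathcal G$, the unrevealed samples are exchangeable. Each tuple $(\omega_s)_{s\in J_i}$, $i\in[0,b]$, is built in the same way from $2n-1$ unrevealed samples.

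The vectors $\Pi\omega_s$, $s\in J_0$, therefore share a conditional law, and each $a_s$ is an atom of this law with mass above $1/2$. So all the $a_s$ equal one vector $a$. By exchangeability and a union bound, $\Pi\omega_s=a$ for all $s\in\mathcal P$ with conditional probability at least $1-bq$. In that case any relation, being in $\mathcal R$, satisfies $gy_s+(ha+\beta)=0$ on $\mathcal P$, which forces $g=0$.

For every value of $q$, it follows that $\Pb(\F\mid\mathcal G)\le\max\{b,2\}q\le3Kq/n$. By \eqref{rare},
\[
\Pb(\F)\le\frac{9kK}{d-21K}\le\frac{30kK}{d}.
\]

\emph{Lower bound.}
We use the impulse input of \cite{Alsalti}: $U_t=e_i$ at $t=i(n+L+1)$, $i\in[1,m]$, and $U_t=0$ otherwise. The rows of $\Hk_{n+L+1}(U)$ are distinct unit impulses, and so are the $K$ rows of $H$. Let all entries of $\Psi$ be independent Bernoulli variables with mean $1/d$. With probability at least $K/(\eu d)$, a given row of $\Psi$ has a single one, located where some row of $H$ has its impulse. This gives a relation with $g\ne0$. The $k$ rows are independent, so
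\[
\Pb(\F)\ge1-\eu^{-kK/(\eu d)}\ge(1-\eu^{-1/\eu})\min\{1,kK/d\},
\]
and $1-\eu^{-1/\eu}>0.3$.
\end{proof}

Without noise, a length of order $K$ suffices. Thus, at a fixed small failure probability, arbitrary noise multiplies the worst-case length by the number of noise channels.

\begin{cor}
For a controllable system \eqref{sys} with exchangeable noise and an input that is persistently exciting of order $n+2$, the matrix $[X_{1:d}^\top\ U^\top\ \bm 1]^\top$ has full row rank with probability at least $1-30km(n+1)/d$.
\end{cor}

On this event, $m$ further rows can be appended to meet the rank hypothesis of \cite[Lemma~1]{Source}. We make no claim about the bias of the estimator in that lemma. Three variations of the Bernoulli example delimit Theorem~\ref{thm:finite}.

\emph{One fixed system.}
Let $A$ be the lower shift matrix, $B=[e_1\ 0]$, $E=[-e_1\ 0]$, $c=0$ and $X_1=0$. With probability at least $1/(\eu d)$, the first noise channel copies the first input channel and the state stays at zero.

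\emph{Identical laws are needed.}
In the same system, let the first noise channel copy the input with probability $1-\varepsilon$, independently at each time. Use the remaining mass to give each sample mean $0$ and variance $1/\varepsilon$. The samples are independent and share their first two moments, yet the rank condition fails with probability at least $1-d\varepsilon$.

\emph{The case $E=I$.}
Let $k=n$, and set all but the first $k'=\lceil n/2\rceil$ noise channels to zero. Put $n'=n-k'+1$. Suppose an active channel $i$ equals an input channel advanced by fewer than $n'+L$ steps. The construction in Proposition~\ref{prop:rel}, with $h=1$, gives a failing system with $n'$ states in which this noise enters the first state. Place it in coordinates $i,k'+1,\dots,n$, and fill the other coordinates with a decoupled controllable system with different eigenvalues. Since $k'm(n'+L)\ge nK/4$, the lower bound $0.3\min\{1,nK/(4d)\}$ holds within the model of \cite{Source}.

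\section{Exact Asymptotics of the Failure Probability}\label{sec:exact}

We now fix $n,m,k,L$ and let $d$ grow. Shuffling an exchangeable sequence does not change its law. By conditioning, we may therefore take fixed vectors $\xi_1,\dots,\xi_N$ and place $\xi_i$ at time $\tau_i$, where $(\tau_i)$ is a uniform random permutation. The next lemma shows that relations can exploit only a bounded number of outliers. Its union bound is a sample compression argument \cite{Floyd}.

\begin{lemma}\label{lem:sparse}
Fix $s\ge1$. There is a set $R\subseteq[1,N]$, depending only on $(\xi_i)$ and of size $O(1)$, with the following property. Except with probability $O(d^{-s})$, every block $h_j$ of every relation is constant on $\{\xi_i:i\notin R\}$.
\end{lemma}

\begin{proof}
Let $D=K+kn+1$, $q'=D+s$ and $q=q'+n(D+2)$. Start from $R=\emptyset$. Whenever a linear functional is nonconstant outside $R$, but takes a single value there with fewer than $q$ exceptions, move the exceptions into $R$. Each round lowers the dimension of the affine hull of the remaining points, so $|R|\le kq$. At the end, if a functional is nonconstant outside $R$, each of its level sets misses at least $q$ indices outside $R$. Call a triple \emph{dense} if one of its blocks $h_j$ is such a functional.

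Fix $D$ times $t_1,\dots,t_D\in[1,T]$. Reveal the $\tau_i$ with $i\in R$. Reveal also which indices occupy the intervals $[t_l,t_l+n-1]$, $[1,n-1]$ and $[T+1,N]$. If some dense triple satisfies \eqref{rel} at $t_1,\dots,t_D$, select one using only this information. We bound the probability that it is a relation.

Let $h_j$ be its last block that is nonconstant outside $R$. For an unrevealed time $\tau$, equation \eqref{rel} at $\tau-j$ prescribes $h_j\psi_\tau$ in terms of earlier samples and revealed information. Indeed, the later blocks are constant outside $R$, and the positions of $R$ are known.

Let the level sets of $h_j$ split the $N'=N-O(1)$ unrevealed indices into classes of sizes $n_1,n_2,\dots$. Once the order within each class is given, at most one arrangement obeys all the prescriptions. The probability is thus at most $\prod_a n_a!/N'!$. Each class misses at least $q'$ unrevealed indices. For $N'\ge3q'$, some union of classes therefore has size in $[q',N'-q']$, and
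\[
\frac{\prod_a n_a!}{N'!}\le\binom{N'}{q'}^{-1}=O(d^{-D-s}).
\]

Finally, some $D$ of the vectors $(y_t,\omega_t,1)$ span all of them. If a dense relation exists, the triple selected for these times is a relation. Summing over at most $d^D$ choices of times proves the claim.
\end{proof}

For $\tau\in[1,N]$, the sample $\psi_\tau$ affects the columns in the \emph{window} $\Delta_\tau=[\tau-n+1,\tau]\cap[1,T]$. Take a relation with $g\ne0$ whose blocks $h_j$ have constant values $a_j$ outside $R$. Then
\begin{equation}\label{v}
v_t:=gy_t+\beta+\sum_ja_j=-\sum_{j=0}^{n-1}(h_j\psi_{t+j}-a_j)
\end{equation}
defines a nonzero $v\in\V$ supported in $\bigcup_{i\in R}\Delta_{\tau_i}$. Let $Z$ be the union of the supports of all vectors in $\V$ with at most $n|R|$ nonzero entries. Choosing a basis among these vectors gives $|Z|\le(K+1)n|R|=O(1)$. The set $Z$ contains $\supp v$ and does not depend on the permutation.

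Let $s(U)$ be the least number of windows that cover the support of some nonzero vector in $\V$.

\begin{prop}\label{prop:exponent}
Fix $s\ge1$ and let $U$ be exciting.

(i) If $s(U)\ge s$, then $\Pb(\F)=O(d^{-s})$ for all exchangeable noise.

(ii) If $s(U)=s$, $k\ge n$ and $T>ns$, some i.i.d.\ noise has $\Pb(\F)\ge(\eu d)^{-s}$.
\end{prop}

\begin{proof}
(i) Outside the exceptional event of Lemma~\ref{lem:sparse}, failure requires $s$ of the windows $\Delta_{\tau_i}$, $i\in R$, to meet $Z$. This has probability $O(d^{-s})$.

(ii) Write a nonzero $v\in\V$ as $\sum_{i=1}^sv^i$, with $\supp v^i\subseteq\Delta_{t_i}$ and distinct $t_i$. Since $T>ns$, it is not constant. Let $\zeta_i\in\R^k$ have entry $j+1$ equal to $v^i_{t_i-j}$ when $t_i-j\in\Delta_{t_i}$, and all other entries zero. Give mass $1/N$ to each $\zeta_i$ and the remaining mass to $0$. With probability at least $N^{-s}(1-s/N)^{N-s}\ge(\eu d)^{-s}$, we have $\psi_{t_i}=\zeta_i$ for all $i$ and all other samples vanish. Then $v_t=\sum_je_{j+1}^\top\psi_{t+j}$, which is a relation with $g\ne0$.
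\end{proof}

If $U$ contains $s$ disjoint exciting segments, every nonzero $v\in\V$ is nonzero at a column inside each segment. These columns are more than $n$ apart, so $s(U)\ge s$ and part (i) applies.

To find the leading constant, we count the positions at which one outlier is harmful, and the samples that can play this role. Let $\Theta$ be the set of $\tau\in[1,N]$ such that $\Delta_\tau$ contains the support of a nonzero vector in $\V$. Call a sample \emph{isolated} if it lies outside the affine hull of the other $N-1$ samples, and let $\iota$ be the number of isolated samples. Define
\[
\kappa=K+(m+1)(n-1),\qquad
\theta_k=\max_{\lambda>0}\sum_{j=1}^k\frac{\lambda^j\eu^{-\lambda}}{(j-1)!}.
\]
The sum equals $\lambda\Pb(\mathrm{Poisson}(\lambda)<k)$. Hence $\theta_1=1/\eu$, $\theta_k\le k$, and $\theta_k/k\to1$ as $k\to\infty$.

\begin{lemma}\label{lem:slots}
If $T>2nK'$, then $|\Theta|\le\kappa$.
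\end{lemma}

\begin{proof}
Let $\tau\in\Theta$ with $\tau\ge n$. Take a nonzero vector $(gy_t+\beta)_t$ supported in $\Delta_\tau$, with first nonzero entry at $\tau-n+1+j$, where $0\le j<n$. Compute the shifted vector $(gy_{t+j}+\beta)_{t\in[1,T]}$ with the padded input. It lies in the row space of $H'$ in \eqref{padded}, has at most $2n$ nonzero entries, and has its first nonzero entry at $\tau-n+1$.

Different $\tau$ thus give linearly independent vectors. If there were $K'$ of them, their span would contain $\bm 1^\top$, which is impossible for $T>2nK'$. Adding the $n-1$ times $\tau<n$ gives $|\Theta|\le K'-1+n-1=\kappa$.
\end{proof}

\begin{lemma}\label{lem:isolated}
(i) If $N\ge k+2$, then $\iota\le k$.

(ii) For i.i.d.\ noise, $\E\iota\le\theta_k+o(1)$, uniformly in the law.
\end{lemma}

\begin{proof}
(i) Delete the isolated samples one at a time. Each deletion lowers the dimension of the affine hull, and after $k+1$ deletions a sample would still remain.

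(ii) Extend the i.i.d.\ sequence indefinitely. Let $\rho_j$ be the probability that $\psi_{j+1}$ lies outside the affine hull of $\psi_1,\dots,\psi_j$. Then $\rho_j$ is nonincreasing and $\E\iota=N\rho_{N-1}$.

Start with one sample at time $0$, and let further samples arrive as a Poisson process of rate $\mu=N-N^{2/3}$. Their affine hull is a Markov jump process. Its expected jump rate at time $1$ is
\[
\mu\,\E\rho_{1+\mathrm{Poisson}(\mu)}\ge(1-o(1))N\rho_{N-1}.
\]
It suffices to bound this rate by $\theta_k$.

Condition on the sequence of hulls visited. There are $r\le k$ jumps, with holding times $\zeta_j/\lambda_j$. Here the $\zeta_j$ are independent standard exponentials, and $\lambda_1\ge\dots\ge\lambda_r>0$ because the hulls grow. The expected rate is $\sum_jf_j(1)$, where $f_j$ is the density of $S_j=\sum_{i\le j}\zeta_i/\lambda_i$.

Put $\Gamma_j=\sum_{i\le j}\zeta_i$ and $\Lambda_j=\Gamma_j/S_j$. The gamma variable $\Gamma_j$ is independent of $(\zeta_i/\Gamma_j)_{i\le j}$, and hence of $\Lambda_j$. Therefore
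\[
f_j(1)=\E\,\phi_j(\Lambda_j),\qquad\phi_j(\lambda)=\frac{\lambda^j\eu^{-\lambda}}{(j-1)!}.
\]
The numbers $1/\Lambda_j$ are running weighted averages of a nondecreasing sequence, so $\Lambda_1\ge\dots\ge\Lambda_r$. The real segments with endpoints $\Lambda_j$ and $j$ thus intersect pairwise, and so they have a common point $\lambda$. Since $\phi_j$ is unimodal with mode $j$, we have $\phi_j(\Lambda_j)\le\phi_j(\lambda)$ for every $j$. Hence $\sum_j\phi_j(\Lambda_j)\le\theta_k$, and taking expectations concludes the proof.
\end{proof}

\begin{thm}[Exact worst case]\label{thm:exact}
For fixed $n,m,k,L$ and $d\to\infty$,
\[
p(d)=\frac{k\kappa}{d}+O(d^{-2}),\qquad
p_{\rm iid}(d)=\frac{\theta_k\kappa+o(1)}{d}.
\]
Both formulas remain true if the inputs are required to be persistently exciting of order $n+L+1$.
\end{thm}

\begin{proof}
\emph{Upper bounds.}
Apply Lemma~\ref{lem:sparse} with $s=2$ and discard its exceptional event. Let $Z'$ consist of the times $\tau$ such that $\Delta_\tau$ meets $Z$ or has fewer than $n$ elements. Then $|Z'|=O(1)$. We discard two further events on the times $\tau_i$, $i\in R$, each of probability $O(d^{-2})$. The first is that two of them lie in $Z'$. The second is that one lies in $Z'$ and some two are less than $n$ apart.

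If $\F$ still occurs, consider $v$ in \eqref{v}. Exactly one $i\in R$ has $\tau_i\in Z'$. For any other $l\in R$, the window $\Delta_{\tau_l}$ has $n$ elements and misses both $Z$ and the other windows. On this window, \eqref{v} gives $h_j\xi_l=a_j$ for all $j$. Hence $\supp v\subseteq\Delta_{\tau_i}$, and $\tau_i\in\Theta$. Since $v\ne0$, some $h_j$ differs from $a_j$ at $\xi_i$ and at no other sample, so $\xi_i$ is isolated. A union bound and Lemma~\ref{lem:slots} give
\[
\Pb(\F)\le\frac{\kappa\,\E\iota}{N}+O(d^{-2}).
\]
Lemma~\ref{lem:isolated} yields both upper bounds.

\emph{Lower bounds.}
Let $\ell=n+L$ and let $d$ be large. Take $1+\delta_1+\delta_{T+1}$ as the first input channel, and $\delta_{2\ell i}$ as channel $i\in[2,m]$. In $\Hk_{\ell+1}(U)$, the first channel contributes the rows
\[
\bm 1^\top+\delta_1,\quad\bm 1^\top,\quad\bm 1^\top+\delta_{T-1},\ \dots,\ \bm 1^\top+\delta_{T-\ell+1}.
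\]
The other channels contribute impulses at further distinct times. So $U$ is persistently exciting of order $\ell+1$.

The space $\V$ contains $\delta_t$ for $t=1$, for $t\in[T-\ell+2,T]$, and for $t\in[2\ell i-\ell+1,2\ell i]$, $i\in[2,m]$. These $K$ times form $m+1$ intervals separated by gaps of length at least $n$. The set $\Theta_0$ of times whose window contains one of them therefore has $K+(m+1)(n-1)=\kappa$ elements.

Suppose that $\tau\in\Theta_0$, that $\psi_\tau\ne0$, and that the nonzero samples are linearly independent. Some functional then equals $1$ at $\psi_\tau$ and $0$ at all other samples. Using it as a single block $h_j$ produces any $\delta_t$ with $t\in\Delta_\tau$, so $\F$ occurs.

For a random permutation of $e_1,\dots,e_k$ and $N-k$ zeros, this happens for some $\tau$ with probability $k\kappa/N-O(d^{-2})$. For the i.i.d.\ bound, let each sample be standard Gaussian with probability $\lambda/N$, and zero otherwise. The probability of exactly one nonzero sample in $\Theta_0$ and fewer than $k$ elsewhere is
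\[
\frac{\kappa}{N}\big(\lambda\Pb(\mathrm{Poisson}(\lambda)<k)+o(1)\big).
\]
These samples are almost surely linearly independent. Maximizing over $\lambda$ completes the proof.
\end{proof}

\section{Conditioning of Noisy Data}\label{sec:gram}

Full rank does not prevent the noise from almost cancelling the input. This matters for the synthesis in \cite{Source}, where the size of the combination weights depends on the Gram matrix of the data. Let $\bar M$ consist of the first $n+mL$ rows of $M$ with their means subtracted, and let $\bar H$ be $H$ with its row means subtracted. Write $\|\chi\|_1$ for the sum of the absolute values of the coefficients of $\chi$.

\begin{thm}\label{thm:gram}
Let the input be exciting and the noise exchangeable. With probability at least $1-40kn(kn+K)/d$,
\begin{equation}\label{gram}
\bar M\bar M^\top\succeq\frac{G\bar H\bar H^\top G^\top}{2\|\chi\|_1^2}\succ0
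\end{equation}
for all controllable $(A,B)$ and all $E$, $c$, $X_1$, with $G$ and $\chi$ as in Proposition~\ref{prop:rel}.
\end{thm}

\begin{proof}
We may assume $d\ge40kn(kn+K)$, so that $N-1\ge0.8d$. Condition on the values $\xi_i$ as in Section~\ref{sec:exact}. Choose coordinates on their affine hull so that $\sum_i\xi_i=0$ and $\sum_i\xi_i\xi_i^\top=I$. This changes only $h$ and $\beta$ in \eqref{filter}. It may lower $k$, which improves the bounds below; if $k$ becomes zero, there is no noise term. The matrix $P_{ab}=\xi_a^\top\xi_b$ is an orthogonal projector of rank $k$ with zero row sums.

Let $\Omega=\Hk_n(\Psi)$, and let the rows of $Q$ be an orthonormal basis of $\V$. For a unit vector $\alpha\in\R^N$,
\[
\E\Big\|\sum_t\alpha_t\psi_t\Big\|^2=\frac{k}{N-1}\Big(1-\frac{(\bm 1^\top\alpha)^2}{N}\Big).
\]
Hence $\E\|\Omega Q^\top\|_F^2\le kn(K+1)/(N-1)$.

Next we bound the permutation moments of the serial correlations, in the manner of \cite{Wald}. For $0<j<n$, let $C_j=\sum_{t=1}^N\psi_t\psi_{t+j}^\top$, with indices modulo $N$. Summing over distinct indices and using the zero row sums,
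\begin{gather*}
\sum P_{aa}P_{bb}\le k^2,\qquad\sum P_{ab}P_{bc}\le\sum_bP_{bb}^2\le k,\\
\sum P_{ab}P_{a'b'}=k^2+2k-6\sum_bP_{bb}^2\le k^2+2k.
\end{gather*}
In $\|C_j\|_F^2=\sum_{s,t}(\psi_s^\top\psi_t)(\psi_{s+j}^\top\psi_{t+j})$, these three patterns occur $N$, $2N$ and $N(N-3)$ times. Thus
\[
\E\|C_j\|_F^2\le\frac{k^2}{N-1}+\frac{k^2+4k}{(N-1)(N-2)}\le\frac{2k^2}{N-1}.
\]

Let $\Omega'$ hold the $n-1$ columns that complete $\Omega$ cyclically. The matrix $\Omega\Omega^\top+\Omega'\Omega'^\top-I$ has zero diagonal blocks, and its other blocks are the $C_j$ and their transposes. Its expected squared Frobenius norm is at most $2k^2n^2/(N-1)$. Also $\E\|\Omega'\|_F^2\le kn^2/N$. By Markov's inequality, the bounds
\begin{gather*}
\|\Omega\Omega^\top+\Omega'\Omega'^\top-I\|_F\le\tfrac14,\\
\|\Omega'\|_F^2\le\tfrac14,\qquad\|\Omega Q^\top\|_F^2\le\tfrac14
\end{gather*}
all hold, except with probability at most
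\[
\frac{kn(32kn+4n+4K+4)}{N-1}\le\frac{40kn(kn+K)}{d}.
\]

When they hold, $\Omega\Omega^\top\succeq I/2$, and every $w=h\Omega$ satisfies $\|wQ^\top\|^2\le\|w\|^2/2$. The angle between $\V$ and the row space of $\Omega$ is then at least $\pi/4$. Hence $\|v+w\|^2\ge\|v\|^2/2$ for all $v\in\V$. For $r=[\nu\ \eta]\bar M$, identity \eqref{filter} gives
\[
\|\chi\|_1^2\|r\|^2\ge\|gH+\beta\bm 1^\top+h\Omega\|^2\ge\tfrac12\|g\bar H\|^2.
\]
This is the first inequality in \eqref{gram}. The second holds because $G$ and $\bar H$ have full row rank.
\end{proof}

Without noise, the same argument gives \eqref{gram} without the factor $2$, which is the affine analogue of \cite[Theorem~III.2]{BerberichQuant}. The right-hand side involves neither $E$ nor the noise law. Since \eqref{gram} excludes $\F$, Theorem~\ref{thm:finite} shows that the rate $1/d$ is optimal here as well. We do not claim that the dimensional factor in Theorem~\ref{thm:gram} is sharp.

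\section{Conclusion}

For inputs fixed in advance, the rank statement of the affine fundamental lemma extends to every exchangeable process noise. The worst-case probability that some controllable system fails has order $\min\{1,km(n+L)/d\}$. Its leading term comes from one isolated noise sample falling on one of at most $\kappa$ times determined by the input. Two questions remain open: the exact dependence on the dimensions for a single fixed system, and the best dimensional factor in the Gram matrix bound.

\end{document}
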